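# Cooperation Preference Aware Shapley Value: Tight Query Bounds for Bounded Games under Group-Wise Ratings

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the group-wise preference model of Xie and Lui, $N$ players rate coalitions on a scale $[1,M]$ and join them with probability proportional to these ratings. For payoffs in $[-1,1]$, their Monte Carlo algorithm estimates every player's value within $\varepsilon$ from $O(N\ln N/\varepsilon^2)$ payoff queries. The classical Shapley value needs only $O(\ln N/\varepsilon^2)$ queries, because one query can serve all players. We show that this saving can be lost even when every rating is 1 or 2. For large $N$, $2\le M\le N$, and $\varepsilon$ between $2^{-N/300}$ and a small constant, the optimal number of queries for the worst rating profile is $\Theta(N\ln M/\varepsilon^2)$. For total mean squared error $\varepsilon^2$, it is $\Theta((N\ln M/\ln N)^2/\varepsilon^2)$, against $O(N/\varepsilon^2)$ classically. The lower bounds hold for adaptive algorithms that know all ratings. They rest on a profile in which a coalition often reveals its newest member. The matching upper bounds follow from an entropy bound valid for every distribution over orderings, and count payoff queries only.**

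***Index Terms*— Shapley value, cooperation preferences, query complexity, lower bounds, sample reuse.**

## I. Introduction

The Shapley value [2] pays each player its expected marginal contribution in a uniformly random ordering. Xie and Lui [1] let cooperation preferences shape this ordering, and estimate the resulting value by sampling orderings. Each ordering costs $N$ payoff queries and gives one observation per player. When a query means retraining a model or simulating a network, these queries dominate the cost. For the classical value, much cheaper estimators are known [4], [5], [6].

*Example 1 (Sample Reuse): Draw a uniform ordering and look only at the set of its first $t$ players. Each member is equally likely to have arrived last, and each outsider is equally likely to arrive next. The payoff of this set is therefore informative about all $N$ values.*

With ratings in $[1,2]$, the next arrival is still uniform up to a factor of two. One might expect reuse to survive with a constant loss. However, the ratings give no such control over the *last* arrival.

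*Example 2 (A Coalition That Reveals Its Newest Member): Take $\Theta(\ln N)$ lamps. An ordinary player toggles one lamp on joining, and rates a coalition 2 if that lamp is on and 1 otherwise. The lamps thus tend to be off. Each of $\Theta(N/\ln N)$ special players toggles its own random pattern of lamps. Just after one of them joins, the lamps are correlated with its pattern, and this often identifies it. The payoff of that coalition then does little for the other special players' own arrivals.*

We ask: *(1) How far can the query cost of the algorithm of [1] be reduced? (2) Which property of the preferences determines this cost?* Our contributions are as follows.

- We construct rating profiles with many players whose arrivals can be traced, for rating scales down to $M=1+\Theta(\sqrt{\ln N/N})$. They yield lower bounds for all adaptive randomized estimators.
- We show that $O((\ln N+D)/\varepsilon^2)$ queries suffice for bounded games under any ordering distribution, where $D$ is its relative entropy from the uniform one. This matches the lower bounds. We do not bound the running time.
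- We separate the two models of [1]. Pair-wise preferences with constant local variation cost $O(\ln N/\varepsilon^2)$ queries. Group-wise preferences with $M=2$ can cost $\Omega(N/\varepsilon^2)$, even with a low rank representation.

The table gives worst-case query counts, in units of $\varepsilon^{-2}$, for payoffs in $[-1,1]$, large $N$, and $\varepsilon$ between $2^{-N/300}$ and a small constant.

| Setting | Maximum error $\varepsilon$ | Total mean squared error $\varepsilon^2$ |
|---|---|---|
| Classical value | $\Theta(\ln N)$ | $O(N)$ [6] |
| Monte Carlo algorithm of [1] | $O(N\ln N)$ | $O(N^2)$ |
| Best estimator, $2\le M\le N$ | $\Theta(N\ln M)$ | $\Theta(N^2\ln^2M/\ln^2N)$ |

Section II states the problem and the main theorem. Sections III and IV give the lower and upper bounds. Section V treats extensions, Section VI discusses related work, and Section VII concludes. The longer proofs are in the Appendix.

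## II. The Model & Problem Formulation

### A. Cooperation Preference Aware Shapley Value

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. A *bounded game* is a function $V:2^{\mathcal N}\to[-1,1]$ with $V(\emptyset)=0$. For an ordering $\sigma$, let $C_t=\{\sigma_1,\dots,\sigma_t\}$, and let $S_n$ be the set of players before $n$. A distribution $\mu$ over orderings defines the value
$$\phi_n(V)=\mathbb E_{\sigma\sim\mu}\,[V(S_n\cup\{n\})-V(S_n)].$$
We write $h(C)=\mathbb P[C_{|C|}=C]$ for the probability that $C$ occurs as a prefix.

A *rating profile of scale* $M$ assigns a number $R_n(C)\in[1,M]$ to every coalition $C$ and player $n\notin C$. We allow any real $M\ge1$ and use the proportional rule of [1, Eq. (5)]:
$$\mathbb P[\sigma_{t+1}=n\mid\sigma_1,\dots,\sigma_t]=\frac{R_n(C_t)}{\sum_{i\notin C_t}R_i(C_t)}.\tag{1}$$

### B. Problem Formulation

An estimator knows $\mu$, may randomize, and has unlimited computing power. It queries $V$ adaptively and outputs $\hat\phi\in\mathbb R^N$. Let $Q_\infty(\mu,\varepsilon)$ and $Q_2(\mu,\varepsilon)$ be the smallest query budgets that guarantee, for every bounded game,
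$$\mathbb P\big[\|\hat\phi-\phi(V)\|_\infty\le\varepsilon\big]\ge\tfrac23\qquad\text{and}\qquad\mathbb E\|\hat\phi-\phi(V)\|_2^2\le\varepsilon^2,$$
respectively.

*Problem 1: Determine $Q_\infty(N,M,\varepsilon)$ and $Q_2(N,M,\varepsilon)$, the maxima of these budgets over all rating profiles of scale $M$.*

All constants hidden in asymptotic notation are absolute. Define
$$\kappa=\min\{(\ln M)^2,\ \ln M,\ \ln N\}.$$

**Theorem 1.** *There are constants $N_0$ and $\varepsilon_0>0$ such that, for all $N\ge N_0$, $M\ge1$ and $2^{-N/300}\le\varepsilon\le\varepsilon_0$,*
$$Q_\infty(N,M,\varepsilon)=\Theta\Big(\frac{\ln N+N\kappa}{\varepsilon^2}\Big).$$
*If also $M\ge2$, then*
$$Q_2(N,M,\varepsilon)=\Theta\Big(\frac{N^2\kappa^2}{\varepsilon^2\ln^2N}\Big).$$

For maximum error, the classical cost therefore persists exactly while $M-1=O(\sqrt{\ln N/N})$. On a five-star scale, the best possible gain over the Monte Carlo bound is a factor of order $\ln N$. For $M\ge\sqrt N$, the algorithm of [1] is optimal up to a constant under both criteria.

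## III. Lower Bounds

### A. A Rating Profile with Traceable Players

Fix $c_0=1/8000$.

*Definition 1: A set of players is traceable under $\mu$ if its members $j$ have pairwise disjoint families $\mathcal A_j$ of coalitions such that*

1. *every $C\in\mathcal A_j$ contains $j$ and has $h(C)\le2^{-N/128}$;*
2. *$a_j:=\mathbb P[S_j\cup\{j\}\in\mathcal A_j]\ge c_0$.*

**Parameters.** Suppose that $N$ is large, $1<M\le\sqrt N$, and $L:=N\kappa\ge\ln N$. Set
$$q=\lceil M\rceil,\qquad\tau=\lceil10^6\ln L/\kappa\rceil,$$
and let $m$ be the largest multiple of $q-1$ not exceeding $N/(4\tau)$.

**Players.** Every player carries a tag in $\mathbb Z_q^\tau$. Let $s(C)$ be the sum of the tags in $C$. There are three roles.

- There are $m$ *markers*. Their tags $z_1,\dots,z_m$ are chosen at random and then fixed.
- Each coordinate $c$ has $m$ *repairers*. For each nonzero $v\in\mathbb Z_q$, exactly $m/(q-1)$ of them have tag $ve_c$.
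- The remaining $d\ge N/2$ players are *idle* and have tag zero.

**Ratings.** A repairer with tag $ve_c$ rates $C$ at $M$ if $s_c(C)+v=0$. All other ratings are 1.

A marker scrambles $s$, and the repairers then bias its coordinates toward zero. About $\tau$ arrivals separate consecutive markers, and they store order $\tau\kappa$ nats in $s$. This is enough to recognize the tag of the next marker.

**Theorem 2.** *If $N$ is sufficiently large and $N\kappa\ge\ln N$, some rating profile of scale $M$ has a traceable set of $\Omega(N\kappa/\ln(N\kappa))$ players.*

### B. From Traceable Players to Payoff Queries

We place a hidden bias on each family $\mathcal A_j$. A query then tests at most one bias.

**Theorem 3.** *Let $\mu$ have a traceable set of $\ell$ players, with $\ell$ sufficiently large. For $2^{-N/300}\le\varepsilon\le c_0/10$,*
$$Q_\infty(\mu,\varepsilon)=\Omega(\ell\ln\ell/\varepsilon^2),\qquad Q_2(\mu,\varepsilon)=\Omega(\ell^2/\varepsilon^2).$$

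Very small rating scales are covered by a standard information argument.

**Lemma 1.** *For uniform $\mu$, large $N$ and $\varepsilon$ as in Theorem 3, $Q_\infty(\mu,\varepsilon)=\Omega(\ln N/\varepsilon^2)$.*

## IV. A Matching Sampling Algorithm

### A. Arrivals and Their Entropy Budget

In this section $\mu$ is arbitrary, and $D=\ln N!-H(\mu)$ is its relative entropy from the uniform distribution.

It suffices to estimate $\psi_n=\mathbb E\,V(S_n\cup\{n\})$ for arbitrary $V:2^{\mathcal N}\to[-1,1]$. Indeed, $\mathbb E\,V(S_n)$ has the same form for the reversed ordering and the function $C\mapsto V(\mathcal N\setminus C)$, and reversal preserves $D$.

An *arrival of player $n$* is a pair $e=(S,n)$ with positive *flow* $F(e)=\mathbb P[S_n=S]$. Its position is $t=|S|+1$. Define
$$r^-(e)=\frac{(N-t+1)F(e)}{h(S)},\qquad r^+(e)=\frac{tF(e)}{h(S\cup\{n\})},\qquad r=\max\{r^-,r^+\}.$$
These ratios compare the next and the last arrival with a uniform choice. Ratings of scale $M$ give $r^-\le M$, while $r^+$ can be far larger. The next lemma limits how often this happens.

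**Lemma 2.** *For $K\ge8$, the arrivals with $r>K$ have total flow at most $4D/\ln K$.*

### B. Design and Analysis

**Shared samples.** Given a set $\mathcal E$ of arrivals, let $w_n\le1$ be the total flow of player $n$'s arrivals in $\mathcal E$. Let $\psi_n^{\mathcal E}$ be their contribution to $\psi_n$. Draw $t\in\{1,\dots,N\}$ with probability $\pi_t\propto t^{-1/2}$, draw $T$ from the law of $C_t$, and query $V(T)$. For every $n$, set
$$X_n=\frac{F(T\setminus\{n\},n)}{\pi_t\,h(T)}\,V(T)\tag{2}$$
if $n\in T$ and $(T\setminus\{n\},n)\in\mathcal E$. Otherwise set $X_n=0$.

**Lemma 3.** *If $r\le K$ on $\mathcal E$, then*
$$\mathbb EX_n=\psi_n^{\mathcal E},\qquad\mathbb E|X_n|\le w_n,\qquad\mathbb EX_n^2\le8K^{3/2}\sqrt{w_n}.$$
*For $\eta>0$, truncate $X$ to zero whenever $t\le\eta N/(2K)$. Then each mean changes by at most $\eta$, and $|X_n|\le3K^{3/2}/\sqrt\eta$.*

> **Algorithm 1: Three-Class Sampling**
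>
> 1. Set $B=\max\{D,8^4\}$. Call an arrival *light* if $r\le8$, *medium* if $8<r\le B^{1/4}$, and *heavy* otherwise.
> 2. Estimate the light and the medium contributions by separate averages of shared samples (2).
> 3. For each player, sample its own heavy arrivals in proportion to their flow. Multiply the average payoff after arrival by its total heavy flow.
> 4. Return the sum of the three estimates.

The sample sizes are given in Appendix E.

**Theorem 4.** *For every $\mu$ and $0<\varepsilon\le1$,*
$$Q_\infty(\mu,\varepsilon)=O\Big(\frac{\ln N+D}{\varepsilon^2}\Big),\qquad Q_2(\mu,\varepsilon)=O\Big(\frac{N+(B/\ln B)^2}{\varepsilon^2}\Big).$$

Only the heavy flow, which totals $O(B/\ln B)$, needs samples dedicated to one player. Theorem 2 shows that bounded ratings can produce this much of it.

## V. Extensions

### A. Pair-Wise Preferences

As in [1], the *local variation* $\Lambda$ of a positive distribution $\mu$ is the largest ratio $\mu(\sigma)/\mu(\sigma')$ over orderings that differ by a swap of two players.

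**Proposition 1.** *For $0<\varepsilon\le1$, $Q_\infty(\mu,\varepsilon)=O(\Lambda^{3/2}\ln N/\varepsilon^2)$ and $Q_2(\mu,\varepsilon)=O(\Lambda^{3/2}N/\varepsilon^2)$.*

Bounded local variation thus preserves sample reuse, whereas a bounded rating scale need not.

### B. Low Rank Representations

In Section III-A, a rating depends only on the player's role, its tag, and the sum of the coalition's tags. The profile is therefore a low rank representation in the sense of [1, Sec. II-B]. For $M\ge2$ it takes $O(\tau\ln q)=O(\ln N)$ bits per player.

### C. Monotone Games

Adding $3|C|$ to a bounded game puts every marginal contribution in $[1,5]$ and adds 3 to every value. Our lower bounds therefore also hold for monotone games with marginal contributions in $[1,5]$. The Monte Carlo bounds apply to this class too, so they are optimal on it when $M\ge\sqrt N$.

The lower bounds do not extend to monotone games with *payoffs* in $[0,1]$. There one can draw an ordering and a uniform threshold in $(0,1)$, and find by bisection the player, if any, whose arrival crosses it. The resulting indicator vector is unbiased and has norm at most one, so $O(\ln N/\varepsilon^2)$ queries suffice.

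## VI. Related Work

**Values with non-uniform orderings.** The value of [1] is a random-order value in the sense of Weber [3]. Lee et al. [8], [9] study other such values, driven by priority graphs. They sample orderings and accelerate the estimate with caching and surrogate games. I am not aware of earlier query lower bounds in terms of the rating scale or the entropy of the ordering.

**Sample reuse.** Wang and Jia [7] introduced maximum sample reuse for the Banzhaf value. Kolpaczki et al. [4] estimate the two terms of the Shapley value separately. Li and Yu [5] optimize the distribution of coalition sizes, and Li, Yu and Low [6] obtain $O(N/\varepsilon^2)$ queries for Euclidean error in bounded games. These works treat symmetric values. Estimator (2) adapts their ideas, including square-root size weights. The construction of Section III-A and the entropy-based allocation of queries are the new ingredients.

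**Proof techniques.** Rule (1) is an analogue, for orderings, of the semi-random sources of Santha and Vazirani [10]. The factor $\ln\ell$ in Theorem 3 has the same origin as in the noisy parity lower bound of Feige et al. [11]; we give a direct proof that tracks the bias. Cutting likelihood ratios at a level set by relative entropy is familiar from importance sampling [12]. The concentration inequalities and Fano's inequality that we use are in [13], [14].

## VII. Conclusion

For bounded games and the parameter range of Theorem 1, we determined the worst-case number of payoff queries for the group-wise preference aware Shapley value up to constant factors. Two rating levels already reduce the benefit of sample reuse from a factor of $N$ to logarithmic factors.

Two limitations remain. The constants in the construction are large, so the lower bounds are asymptotic. Also, Algorithm 1 uses the probabilities $h(C)$, which may be expensive to compute. We leave open whether its logarithmic gain over the Monte Carlo algorithm can be achieved in polynomial time.

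## Appendix

### A. Proof of Theorem 2

If $M>\sqrt N$, replace it by $\lfloor\sqrt N\rfloor$. This reduces $\kappa$ by a factor of at most three. We may then use the construction of Section III-A.

For large $N$ we have $\kappa\le\ln L$, since either $\kappa\le1$ or $L\ge N\ge M$. Hence $\tau\ge10^6$ and $N/(4\tau)=\Theta(L/\ln L)$. This exceeds $q-1$, because either $q=2$, or $L\ge N/3$ and $q-1\le\sqrt N$. Therefore
$$m=\Theta(L/\ln L),\qquad4\le m\le L.$$

Draw the marker tags independently and uniformly. Run the process in continuous time, with each absent player $n$ joining at rate $R_n(C)$. The order of arrivals obeys (1). Markers and idle players have independent $\mathrm{Exp}(1)$ arrival times, which we draw in advance. The repairers of one coordinate have total rate at most
$$(M+q-2)\,m/(q-1)\le2m.\tag{3}$$

**Step 1: Repair of one coordinate.** Suppose that $s_c$ is uniform, that a given set of $k$ of its repairers is absent, and that no marker arrives for a time $u\in[\frac1{16m},\frac1{8m}]$. We claim that, at the end of this time,
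$$\mathbb P[s_c=0]\ge\frac1q+\frac{(M-1)k}{64qm}.\tag{4}$$

The state consists of $s_c$ and the set of absent repairers. Write its generator as $G=G_0+G_1$. Under $G_0$, every absent repairer joins at rate one. Under $G_1$, each repairer whose arrival would make $s_c$ zero joins at the additional rate $M-1$. For $f=\mathbf 1[s_c=0]$, Duhamel's formula gives
$$e^{uG}f=e^{uG_0}f+\int_0^ue^{yG_0}G_1e^{(u-y)G}f\,dy.$$

By (3), the probability of any jump within time $u$ is at most $1/4$. So $e^{(u-y)G}f$ is at least $3/4$ where $s_c=0$ and at most $1/4$ elsewhere. It follows that $G_1e^{(u-y)G}f$ is at least $(M-1)/2$ times the number of absent repairers who would make $s_c$ zero.

Under $G_0$, the coordinate $s_c$ stays uniform and independent of the absent set. At time $y$, the expected number of such repairers is thus $ke^{-y}/q$. Averaging over the initial state gives
$$\mathbb P[s_c=0]\ge\frac1q+\frac{(M-1)k(1-e^{-u})}{2q}.$$
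Now $1-e^{-u}\ge u/2\ge1/(32m)$ proves (4).

**Step 2: A small target set.** Put $x=(M-1)/256$. Let $\mathcal Z\subseteq\mathbb Z_q^\tau$ consist of the vectors with at least $(1+x)\tau/q$ zero coordinates. We have
$$\frac xq\ge\frac{\min\{\ln M,1\}}{768},\qquad\ln(1+x)\ge\frac{\ln M}{256}.\tag{5}$$
The first inequality uses $q=2$ for $M\le2$ and $q\le3(M-1)$ for $M>2$. The second follows from concavity.

The Chernoff bound and $(1+x)\ln(1+x)-x\ge\frac x2\ln(1+x)$ give
$$\frac{|\mathcal Z|}{q^\tau}\le\exp\Big(-\frac{\tau x\ln(1+x)}{2q}\Big)\le\exp\Big(-\frac{\tau\kappa}{393216}\Big)\le L^{-2}.\tag{6}$$

**Step 3: A marker often finds the sum in $\mathcal Z$.** Fix a marker $j$ with arrival time $T_j$. Consider the event that $T_j\in[\frac1{32},\frac1{16}]$ and the preceding marker arrives between $\frac1{16m}$ and $\frac1{8m}$ earlier. Its probability is at least
$$\big(e^{-1/32}-e^{-1/16}\big)\,(m-1)\,\frac{e^{-1/16}}{16m}\Big(1-\frac1{8m}\Big)^{m-2}\ge\frac1{1200}.$$
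Condition on marker arrival times in this event, and let $i$ be the preceding marker.

By (3), the expected number of repairers arriving before $T_i$ is at most $m\tau/8$. With probability at least $3/4$, at least half of all repairers are therefore still absent. Condition on any such history.

This history is independent of $z_i$, so $s$ is uniform just after $T_i$. The coordinates then evolve independently until $T_j$. By (4), the expected number of zeros of $s(S_j)$ is at least $(1+2x)\tau/q$. Its variance is at most $\tau/4$. Since $\tau\min\{\ln M,1\}^2\ge10^6$, Chebyshev's inequality and (5) give
$$\mathbb P[s(S_j)\notin\mathcal Z]\le\frac{q^2}{4x^2\tau}\le\frac{768^2}{4\cdot10^6}<\frac12.$$
Removing the conditioning, we obtain
$$\mathbb P\big[s(S_j)\in\mathcal Z,\ T_j\in[\tfrac1{32},\tfrac1{16}]\big]\ge\tfrac1{3200}.\tag{7}$$

**Step 4: The families.** Let $\mathcal A_j$ consist of the coalitions $C$ such that

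- (a) $j$ is the unique marker in $C$ with $s(C)-z_j\in\mathcal Z$;
- (b) $C$ contains between $d/64$ and $d/2$ idle players.

By (a), the families are disjoint. The idle players arrive in uniform relative order. So if $C\in\mathcal A_j$ contains $k$ of them, then $h(C)\le\binom dk^{-1}\le2^{-k}\le2^{-N/128}$.

Now take $C=S_j\cup\{j\}$. For any other marker $l$, the tag $z_j$ is independent of $(s(S_j),z_l)$. Hence $s(C)-z_l$ is uniform. By (6), the probability that it lies in $\mathcal Z$ for some $l\ne j$ is at most $m/L^2=o(1)$.

Given $T_j\in[\frac1{32},\frac1{16}]$, the number of idle players in $C$ is binomial, with $d$ trials and success probability in $[0.03,0.07]$. So (b) fails with probability $o(1)$.

By (7), the average of $a_j$ over the tags is thus at least $1/4000$ for large $N$. Fix tags with $\sum_ja_j\ge m/4000$. At least $m/8000$ markers then have $a_j\ge c_0$, and they form a traceable set. ∎

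### B. Proof of Theorem 3

**A random game.** Label the traceable players $1,\dots,\ell$, and let $0<\delta\le1/2$. Draw $\theta\in\{\pm1\}^\ell$ uniformly. Given $\theta$, let the payoffs on $\mathcal A_j$ be independent signs with mean $\delta\theta_j$. Set all other payoffs to zero.

Put $\bar\phi(\theta)=\mathbb E[\phi(V)\mid\theta]$, which is linear in $\theta$. Since all members of $\mathcal A_j$ contain $j$, the coefficient of $\theta_j$ in $\bar\phi_j$ is $\delta a_j\ge\delta c_0$.

In $\phi_n(V)$, the coefficient of $V(C)$ has absolute value at most $h(C)$, and these absolute values sum to two. As $N\ge\ell$ is large,
$$\mathbb E\|\phi(V)-\bar\phi(\theta)\|_2^2\le2N\,2^{-N/128}\le\varepsilon^2/100.\tag{8}$$

**The posterior.** Take an estimator with $Q$ queries, without repetitions, and include its random seed in the transcript. Let $Y_j$ be the sum of its answers from $\mathcal A_j$, and let $\gamma=\operatorname{artanh}\delta\le2\delta$.

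As a function of $\theta$, the likelihood of a transcript is proportional to $\prod_je^{\gamma\theta_jY_j}$. Given the transcript, the $\theta_j$ are therefore independent, with means $\tanh(\gamma Y_j)$.

Put $b_j=\gamma|Y_j|$. Given $\theta$ and the past, each new answer from $\mathcal A_j$ has mean $\delta\theta_j$. Hence
$$\mathbb E\sum_jb_j\tanh b_j=\gamma\,\mathbb E\sum_j\theta_jY_j\le2\delta^2Q.\tag{9}$$

**Mean squared error.** Posterior independence, the inequality $\tanh b\le b$, and (9) give
$$\mathbb E\|\hat\phi-\bar\phi\|_2^2\ge c_0^2\delta^2\,\mathbb E\sum_j(1-\tanh^2b_j)\ge c_0^2\delta^2(\ell-2\delta^2Q).$$
Choose $\delta=2\varepsilon/(c_0\sqrt\ell)$. If $Q\le\ell/(4\delta^2)=c_0^2\ell^2/(16\varepsilon^2)$, the right side is at least $2\varepsilon^2$. For a correct estimator, (8) bounds the left side by $(1.1\varepsilon)^2$. This is a contradiction.

**Maximum error.** Choose $\delta=3\varepsilon/c_0$, and call the event $\|\hat\phi-\bar\phi(\theta)\|_\infty\le2\varepsilon$ a success. By (8), a correct estimator succeeds with probability above $0.65$.

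Flipping $\theta_j$ changes $\bar\phi_j$ by at least $6\varepsilon$. A fixed output therefore cannot succeed for two sign vectors that differ in exactly one coordinate.

We can sample the posterior as follows. Independently for each $j$, set $\theta_j=\operatorname{sign}Y_j$ with probability $\tanh b_j$, and otherwise use a fair coin. Conditional on any nonempty set of coordinates using fair coins, success has probability at most $1/2$.

Let $\bar b$ be the average of the $b_j$. By $\tanh b\le\exp(-e^{-2b})$ and convexity, the success probability given the transcript is at most
$$\tfrac12+\tfrac12\prod_j\tanh b_j\le\tfrac12+\tfrac12\exp\big(-\ell e^{-2\bar b}\big).$$

Suppose $Q\le\ell\ln\ell/(100\delta^2)$. From $b\le1+b\tanh b$ and (9), we get $\mathbb E\bar b\le1+(\ln\ell)/50$. With probability at least $0.9$, we then have $\bar b\le10+(\ln\ell)/5$. In that case the exponential is at most $\exp(-e^{-20}\ell^{3/5})$, which is at most $0.1$ for large $\ell$. The total success probability is at most $0.6$, a contradiction. ∎

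### C. Proof of Lemma 1

Draw a uniform player $J$ and put $\delta=15\varepsilon$. For $N/4\le|C|\le3N/4$, let $V(C)$ be an independent sign with mean $\delta\mathbf 1[J\in C]$. Set all other payoffs to zero. In this window $h(C)\le2^{-N/4}$, so (8) holds with $\bar\phi=\mathbb E[\phi(V)\mid J]$.

For large $N$, $\bar\phi_J\ge\delta/3=5\varepsilon$. The other coordinates are equal to each other, and all coordinates sum to zero, so the others are negative. A correct estimator thus identifies $J$ with probability at least $0.65$.

Given $J$ and the past, each new answer in the window has relative entropy at most $\delta^2$ from a fair sign. The transcript therefore carries at most $Q\delta^2$ nats about $J$. Fano's inequality gives $0.65\ln N\le Q\delta^2+\ln2$. ∎

### D. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The set $C_{t-1}$ is a function of $\sigma_1,\dots,\sigma_{t-1}$. The chain rule for entropy thus gives
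$$\sum_eF(e)\ln r^-(e)=\ln N!-\sum_tH(\sigma_t\mid C_{t-1})\le D.$$
Likewise, $C_t$ is a function of $\sigma_{t+1},\dots,\sigma_N$, so
$$\sum_eF(e)\ln r^+(e)=\ln N!-\sum_tH(\sigma_t\mid C_t)\le D.$$
For either sign, $\sum_eF(e)/r^\pm(e)\le N=\sum_eF(e)$. Hence
$$\sum_eF(e)\big(\ln r^\pm(e)-1+1/r^\pm(e)\big)\le D.$$
The bracket is nonnegative, and it is at least $\frac12\ln K$ when $r^\pm>K\ge8$. Each sign therefore contributes flow at most $2D/\ln K$. ∎

*Proof of Lemma 3.* The first two claims follow directly from (2). Let $w_{n,t}$ be the part of $w_n$ at position $t$. Summing the bounds $r^\pm\le K$ over coalitions gives
$$w_{n,t}\le\frac K{\max\{t,N-t+1\}}\le\frac{2K}N.$$
Since $\pi_t\ge1/(2\sqrt{Nt})$, we have $|X_n|\le K/(t\pi_t)\le2K\sqrt{N/t}$. These two bounds prove the claims about truncation.

For any $u>0$, splitting the sum at $t=u$ gives
$$\mathbb EX_n^2\le2K\sqrt N\sum_t\frac{w_{n,t}}{\sqrt t}\le2K\sqrt N\Big(\frac{4K\sqrt u}N+\frac{w_n}{\sqrt u}\Big).$$
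If $w_n>0$, take $u=Nw_n/(4K)$. If $w_n=0$, then $X_n=0$. ∎

### E. Proof of Theorem 4

Put $\eta=\varepsilon/10$, and let $A$ be a sufficiently large constant. In each case below, $w_n$ refers to the class being treated. By Lemma 2, the medium flow totals at most $2B$, and the heavy flow totals $W\le16B/\ln B$.

**Maximum error.** We use truncated shared samples.

*Light arrivals.* The samples have variance $O(1)$ and range $O(\eta^{-1/2})$. Average $\lceil A\ln N/\eta^2\rceil$ of them. By Bernstein's inequality and a union bound, all coordinates are within $\eta$ of their means with probability at least $0.99$.

*Medium arrivals.* Here $K^{3/2}\le\sqrt B$. Lemma 3 gives $(\mathbb EX_n^2)^2\le64Bw_n$ and $\mathbb EX_n^4\le27(B/\eta)^{3/2}w_n$. An average of $Q$ samples has fourth central moment at most
$$3(\mathbb EX_n^2)^2/Q^2+16\,\mathbb EX_n^4/Q^3.$$
Take $Q=\lceil AB/\eta^2\rceil$. By Markov's inequality, the probability that some coordinate deviates by more than $\eta$ is at most
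$$\frac{2B}{\eta^4}\Big(\frac{192B}{Q^2}+\frac{432(B/\eta)^{3/2}}{Q^3}\Big)\le\frac{384}{A^2}+\frac{864}{A^3}\le0.01.$$

*Heavy arrivals.* If $w_n\le\eta$, use the estimate zero. Otherwise take $\lceil Aw_n\ln B/\eta^2\rceil$ samples for player $n$. This costs at most $2AW\ln B/\eta^2\le32AB/\eta^2$ queries in total. By Hoeffding's inequality, the error of player $n$ exceeds $\eta$ with probability at most
$$2\exp\Big(-\frac{A\ln B}{2w_n}\Big)\le2w_nB^{-A/2}.$$
Here we used $e^{-y/w}\le we^{-y}$ for $y\ge1$ and $0<w\le1$. These probabilities sum to at most $2WB^{-A/2}\le0.01$.

Including the two truncation biases, $\psi$ is estimated within $5\eta$ with probability at least $0.97$. Repeating this for the reversed ordering proves the first bound.

**Mean squared error.** We do not truncate. With $Q$ samples, the light class contributes $O(N/Q)$. By the Cauchy–Schwarz inequality, the medium class contributes at most
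$$\frac{8B^{3/8}}Q\sum_n\sqrt{w_n}\le\frac{8B^{3/8}\sqrt{2BN}}Q=O\Big(\frac{N+B^{7/4}}Q\Big).$$
Both are at most $\eta^2$ for some $Q=O((N+(B/\ln B)^2)/\eta^2)$.

For the heavy class, give player $n$ a total of $\lceil Ww_n/\eta^2\rceil$ samples. The variances then sum to at most $\eta^2$, and the cost is at most $N+W^2/\eta^2$.

The six estimates, three for each direction, are independent and unbiased. Their total mean squared error is at most $6\eta^2\le\varepsilon^2$. ∎

### F. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* By the chain rule, $D$ is the expected sum of the relative entropies of the $N$ choices (1) from uniform choices. Each is at most $\ln M$ and at most $\ln N$.

For a given choice, let $g(y)$ be the logarithm of the average of $R_n(C)^y$ over the absent players. The relative entropy equals $g'(1)-g(1)=\int_0^1yg''(y)\,dy$. Since $g''(y)$ is the variance of a variable in $[0,\ln M]$, this is at most $(\ln M)^2/8$.

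Thus $D\le N\kappa$, and Theorem 4 gives both upper bounds. For the second, note that $M\ge2$ implies $\ln(N\kappa)=\Theta(\ln N)$ and $N=O((N\kappa/\ln N)^2)$.

For the lower bounds, take $\varepsilon_0=c_0/10$. If $N\kappa<\ln N$, apply Lemma 1 to the profile with all ratings equal to one. Otherwise Theorem 2 gives $\ell=\Omega(N\kappa/\ln(N\kappa))$ traceable players. This number tends to infinity with $N$ and satisfies $\ell\ln\ell=\Omega(N\kappa)$. For $M\ge2$, it also satisfies $\ell=\Omega(N\kappa/\ln N)$. Theorem 3 completes the proof. ∎

*Proof of Proposition 1.* For $n,i\in T$, swapping these two players shows that $F(T\setminus\{n\},n)\le\Lambda F(T\setminus\{i\},i)$. Summing over $i\in T$ gives $r^+\le\Lambda$. Swapping two players outside $S$ gives $r^-\le\Lambda$ in the same way.

Apply Lemma 3 to all arrivals with $K=\Lambda$, both for $\mu$ and for its reversal. The variance bound gives the claim for $Q_2$. Truncation, Bernstein's inequality and a union bound give the claim for $Q_\infty$. ∎

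## References

[1] H. Xie and J. C. S. Lui, "Cooperation preference aware Shapley value: Modeling, algorithms and applications," *IEEE/ACM Trans. Netw.*, 2023, doi: 10.1109/TNET.2022.3228933.

[2] L. S. Shapley, "A value for n-person games," in *Contributions to the Theory of Games II*, 1953, pp. 307–317.

[3] R. J. Weber, "Probabilistic values for games," in *The Shapley Value*, A. E. Roth, Ed. Cambridge Univ. Press, 1988.

[4] P. Kolpaczki, V. Bengs, M. Muschalik, and E. Hüllermeier, "Approximating the Shapley value without marginal contributions," in *Proc. AAAI*, 2024, arXiv:2302.00736.

[5] W. Li and Y. Yu, "One sample fits all: Approximating all probabilistic values simultaneously and efficiently," in *Proc. NeurIPS*, 2024, arXiv:2410.23808.

[6] W. Li, Y. Yu, and B. K. H. Low, "Adalina: Adaptive linear approximation for the Shapley value and beyond," in *Proc. ICML*, 2026, arXiv:2604.08438.

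[7] J. T. Wang and R. Jia, "Data Banzhaf: A robust data valuation framework for machine learning," in *Proc. AISTATS*, 2023.

[8] K. Lee, Z. Liu, W. Tang, and Y. Zhang, "Priority-aware Shapley value," 2026, arXiv:2602.09326.

[9] K. Lee, Z. Liu, W. Tang, and Y. Zhang, "Generalized priority-aware Shapley value," 2026, arXiv:2605.15018.

[10] M. Santha and U. V. Vazirani, "Generating quasi-random sequences from semi-random sources," *J. Comput. Syst. Sci.*, vol. 33, no. 1, 1986.

[11] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, no. 5, 1994.

[12] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, vol. 28, no. 2, 2018.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
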